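# On the Lie algebras formed by the Lyapunov-like transformations of a proper cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear transformation $L$ is *Lyapunov-like* on a proper cone $K$ if
$$x\in K,\ s\in K^*,\ \langle x,s\rangle=0\ \Rightarrow\ \langle Lx,s\rangle=0 .$$
The traceless ones form a Lie algebra $LL_0(K)$, whose dimension is one less than the bilinearity rank of $K$. We ask which Lie algebras occur. Let $\mathfrak h$ be a space of traceless transformations that are Lyapunov-like on a common proper cone in a space $H$ of dimension at least two. We show that $\mathfrak h$, extended by zero, equals $LL_0(K)$ for a proper cone $K$ in $H\oplus\mathbb R$ if and only if it is the Lie algebra of a closed group and satisfies a reflexivity condition. Up to isomorphism, every finite dimensional real Lie algebra is some $LL_0(K)$. Self-dual cones give exactly the reductive Lie algebras, and spectrahedral cones give exactly the Lie algebras of real linear algebraic groups. In addition, the automorphism groups of proper cones, modulo scalars, are up to isomorphism exactly the closed linear groups.

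## 1 Introduction

Let $K$ be a proper cone (closed, convex, pointed, with nonempty interior) in a finite dimensional real Hilbert space $H$, with dual $K^*$. Up to transposition, the Lyapunov-like transformations on $K$ are the bilinear complementarity relations of Rudolf et al. [16]. Using a theorem of Schneider and Vidyasagar [19], Gowda and Tao [8] identified the space $LL(K)$ of these transformations with the Lie algebra of the automorphism group $Aut(K)$. The scalars always split off:
$$Aut(K)=\mathbb R_{>0}\times Aut_1(K),\qquad LL(K)=\mathbb RI\oplus LL_0(K).$$
Here $Aut_1(K)$ consists of the automorphisms of determinant $\pm1$, and $LL_0(K)$ is its Lie algebra. We call $LL_0(K)$ the *Lyapunov algebra* of $K$.

Gowda and Tao determined which numbers occur as $\dim LL(K)$ for polyhedral cones. Their identification suggests a finer question: *which spaces of transformations, and which abstract Lie algebras, are Lyapunov algebras?* The closest results that we know are the following.

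(1) The Lyapunov algebra of a polyhedral cone is abelian, and that of a symmetric cone is reductive. Passing from a proper cone to its completely positive cone does not change it [7], [8].

(2) In $\mathbb R^n$, the sharp bound is $\dim LL(K)\le (n^2-n)/2+1$ [14]. Automorphism groups have been computed for particular families, such as generalized power cones [13] and certain hyperbolicity cones [10].

(3) Vinberg [21] and Benoist [3] studied which linear groups preserve a proper cone. This concerns an inclusion $G\subseteq Aut(K)$ rather than an equality. Cones having orbits of codimension at most one are classified in dimensions three [9] and four [20].

(4) In complex analysis, compact Lie groups [2], [17] and connected Lie groups [23] have been realized as full automorphism groups. We borrow from this work the strategy of first making a group the stabilizer of its own orbits, and then recording the orbits in an invariant boundary.

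For a space $\mathfrak h$ of linear transformations on $H$, put $\mathfrak hx:=\{Lx:L\in\mathfrak h\}$. We say that $\mathfrak h$ is *closed* if it is the Lie algebra of a closed subgroup of $GL(H)$. We say that it is *generically reflexive* if it contains every linear $L$ that satisfies $Lx\in\mathfrak hx$ for all $x$ in some nonempty open set. This is a variant of algebraic reflexivity [12], where all $x$ are used. We prove the following.

- Lyapunov algebras are closed and generically reflexive. When $\dim H\ge2$, every subspace of a Lyapunov algebra on $H$ with these two properties is itself the Lyapunov algebra of a cone in $H\oplus\mathbb R$. The extra dimension cannot always be removed.
- Every closed subgroup of $GL_m(\mathbb R)$ is isomorphic to $Aut_1(K)$ for a proper cone $K$ of dimension $O(m^2)$, and this order is optimal. If the subgroup is stable under transposition, $K$ can be self-dual.
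- Up to isomorphism, all finite dimensional real Lie algebras are Lyapunov algebras. Those of self-dual cones are exactly the reductive ones.
- Every real linear algebraic group is isomorphic to $Aut_1(K)$ for a proper spectrahedral cone. Hence spectrahedral cones and semialgebraic cones have the same Lyapunov algebras up to isomorphism, namely the Lie algebras of these groups.

## 2 Some preliminaries

Throughout, $n=\dim H$, $C$ is a proper cone in $H$, and $C^\circ$ is its interior. The sum $H\oplus\mathbb R$ is orthogonal, and self-dual means $C=C^*$. Isomorphisms of groups are isomorphisms of Lie groups. We write $\mathcal S^N$ for the real symmetric $N\times N$ matrices. The automorphisms of the positive semidefinite cone $\mathcal S^N_+$ are the maps $X\mapsto QXQ^T$ with $Q$ invertible [18].

The *characteristic function* of $C$ is $\varphi_C(x):=\int_{C^*}e^{-\langle x,s\rangle}ds$. It is smooth on $C^\circ$, tends to infinity at the boundary, and satisfies $\varphi_C(gx)=|\det g|^{-1}\varphi_C(x)$ for $g\in Aut(C)$. The map $x\mapsto x^*:=-\nabla\log\varphi_C(x)$ is a bijection from $C^\circ$ to $(C^*)^\circ$, and $(gx)^*=g^{-T}x^*$. See Section I.3 of [5].

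For each compact set $D\subset C^\circ$ there is $c>0$ with
$$\|gy\|\ge c\|g\|\qquad(g\in Aut(C),\ y\in D).\tag{1}$$
To see this, choose $r>0$ such that $y\pm ru\in C$ for $y\in D$ and $\|u\|=1$. Choose $s$ such that $\langle z,s\rangle\ge\|z\|$ on $C$. Then
$$2r\|gu\|\le\|g(y+ru)\|+\|g(y-ru)\|\le2\langle gy,s\rangle\le 2\|s\|\,\|gy\|.$$
By (1), a closed subgroup $G$ of $Aut_1(C)$ acts properly on $C^\circ$. In particular, the relation $y\in Gx$ is closed in $C^\circ\times C^\circ$. Each orbit $Gx$ is a closed embedded submanifold, with tangent space $Lie(G)x$ at $x$.

A *roof* on $C$ is a continuous function $f$ on $C$, positively homogeneous of degree one, such that

- (R1) $f>0$ on $C^\circ$ and $f=0$ on $\partial C$;
- (R2) $f$ is smooth on $C^\circ$, and $\langle f''(x)u,u\rangle<0$ whenever $u\notin\mathbb Rx$;
- (R3) $f(e+\lambda x)\to\infty$ as $\lambda\to\infty$, for $e\in C^\circ$ and $0\ne x\in C$.

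Roofs are concave, and their sums and positive multiples are roofs. Write $u=\alpha x+v$ with $\langle\nabla f(x),v\rangle=0$. Homogeneity gives
$$\langle(\log f)''(x)u,u\rangle=\langle f''(x)v,v\rangle/f(x)-\alpha^2 .$$
So the inequality in (R2) is equivalent to negative definiteness of $(\log f)''$.

The *dual* of $f$ is the usual dual antinorm [15],
$$f^*(s):=\inf_{x\in C^\circ}\frac{\langle x,s\rangle}{f(x)}\qquad(s\in C^*).$$
Duality reverses inequalities, and $(\lambda f)^*=f^*/\lambda$ for $\lambda>0$. If $g\in Aut(C)$ and $f\circ g=f$, then $f^*\circ g^T=f^*$.

A *weight* is a measurable function $w:(C^*)^\circ\to[1,2]$ that is constant on rays. For a weight $w$, set
$$f_w(x):=\Big(\int_{C^*}e^{-\langle x,s\rangle}w(s)\,ds\Big)^{-1/n}$$
on $C^\circ$, and $f_w:=0$ on $\partial C$. We put $\delta:=f_1$. Thus $\delta$ is $Aut_1(C)$-invariant and $f_w\le\delta$.

**Lemma 1** *(i) For every weight $w$, $f_w$ is a roof on $C$.*

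*(ii) If $f$ is a roof on $C$, then $f^*$ is a roof on $C^*$ and $f^{**}=f$.*

**Proof.** (i) The integral lies between $\varphi_C$ and $2\varphi_C$, which gives continuity and (R1). The Hessian of its logarithm is the covariance matrix of a probability density, which gives (R2). Dominated convergence gives (R3).

(ii) For $s\in(C^*)^\circ$, the function $\langle x,s\rangle-\log f(x)$ is strictly convex on $C^\circ$. It tends to infinity at the boundary and at infinity. Its unique minimizer $x(s)$ solves $\nabla\log f(x)=s$, and is therefore smooth in $s$. Minimizing first along rays shows that the minimum value is $1+\log f^*(s)$. Hence $f^*(s)>0$, $\nabla\log f^*(s)=x(s)$, and
$$(\log f^*)''(s)=\big[(\log f)''(x(s))\big]^{-1}.$$
This proves (R2).

If $s\in\partial C^*$, take $0\ne x\in C$ orthogonal to $s$, and take $e\in C^\circ$. Then $f^*(s)\le\langle e,s\rangle/f(e+\lambda x)\to0$. Since $f^*$ is nonnegative and upper semicontinuous, (R1) and continuity follow.

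For (R3), fix $e'\in(C^*)^\circ$, $0\neq s\in C^*$ and $M>0$. On the slice $\langle x,e'\rangle=1$ of $C^\circ$, consider $(1+\lambda\langle x,s\rangle)/f(x)$. It is at least $M$ wherever $f\le1/M$. The rest of the slice lies in a compact subset of $C^\circ$, on which the quotient exceeds $M$ for large $\lambda$. Thus $f^*(e'+\lambda s)\ge M$ for large $\lambda$.

Clearly $f^{**}\ge f$. For $x\in C^\circ$ and $s=\nabla f(x)$, we have $f\le\langle\cdot,s\rangle$ on $C$, with equality at $x$. So $f^*(s)=1$, $s$ is interior, and $f^{**}(x)\le f(x)$. □

Two roofs $f,h$ on $C$ define a proper cone
$$K(f,h):=\{(x,t)\in C\times\mathbb R:\ -h(x)\le t\le f(x)\}.$$
The asymmetric power cones of [9], [20] have this shape. A pair $(s,\tau)$ is in the dual cone exactly when $\langle x,s\rangle\ge\tau h(x)$ and $\langle x,s\rangle\ge-\tau f(x)$ on $C$. Therefore
$$K(f,h)^*=K(h^*,f^*).\tag{2}$$
In particular, $K(f,f^*)$ is self-dual whenever $C$ is.

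## 3 A proper cone with prescribed automorphisms

For a closed subgroup $G$ of $Aut_1(C)$, define the group
$$\widehat G:=\{g\in Aut_1(C):\ gx\in Gx\text{ for all }x\in C^\circ\}.$$

**Theorem 1** *Suppose $n\ge2$ and $G$ is a closed subgroup of $Aut_1(C)$. Then there is a proper cone $K$ in $H\oplus\mathbb R$ with*
$$Aut_1(K)=\{g\oplus1:\ g\in\widehat G\}.$$
*If $C$ is self-dual and $G^T=G$, then $K$ can be chosen self-dual.*

We need two lemmas. The first shows that unequal roofs leave a visible seam.

**Lemma 2** *Let $n\ge2$, and let $f,h$ be roofs with $f\ge2h$. Every automorphism of $K=K(f,h)$ has the form $g\oplus c$, where $g\in Aut(C)$, $c>0$, $f\circ g=cf$ and $h\circ g=ch$.*

**Proof.** Call a nonzero point $p\in\partial K$ *round* if, near $p$, we have $K=\{\rho\ge0\}$ for a $C^2$ function $\rho$ with $\nabla\rho(p)\neq0$ and
$$\langle\rho''(p)v,v\rangle<0\quad\text{whenever } v\perp\nabla\rho(p),\ v\notin\mathbb Rp .$$
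Automorphisms preserve roundness. By (R2), the points $(x,f(x))$ and $(x,-h(x))$ with $x\in C^\circ$ are round. The rest of $\partial K$ is $E:=\partial C\times\{0\}$.

Let $0\ne p=(x,0)\in E$. If $(s,\tau)\in K^*$ is orthogonal to $p$, then $s\in\partial C^*$, so $\tau=0$ by (2) and Lemma 1. Suppose that $p$ is round. Then $\nabla\rho(p)=(s,0)$ with $0\ne s\in C^*$. For $e\in C^\circ$, Taylor's formula gives
$$\rho(x+\varepsilon e,t)=a\varepsilon-bt^2+o(|\varepsilon|+t^2),\qquad a,b>0 .$$
For small $\varepsilon>0$, the left side vanishes at $t=f(x+\varepsilon e)$ and at $t=-h(x+\varepsilon e)$. Both values tend to zero with $\varepsilon$, so both satisfy $t^2/\varepsilon\to a/b$. This contradicts $f\ge2h$. Hence no point of $E$ is round.

It follows that every $A\in Aut(K)$ preserves $E$. Then $A^T$ preserves the set of elements of $K^*$ that are orthogonal to some nonzero element of $E$. By the previous paragraph, this set is $\partial C^*\times\{0\}$. As $n\ge2$, both $\partial C$ and $\partial C^*$ span $H$. Thus $A$ and $A^T$ preserve $H\times\{0\}$, and $A=g\oplus c$ with $g\in Aut(C)$.

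If $c<0$, then $f\circ g=|c|h$ and $h\circ g=|c|f$, which again contradicts $f\ge 2h$. So $c>0$, and the stated identities follow. □

**Lemma 3** *For every closed subgroup $G$ of $Aut_1(C)$ there is a weight $w$ such that*
$$\{g\in Aut_1(C):f_w\circ g=f_w\}=\widehat G.$$

**Proof.** Let $B_1,B_2,\ldots$ be a base for the topology of $(C^*)^\circ$. Put $U_k:=\mathbb R_{>0}G^TB_k$ and
$$w:=1+\sum_{k\ge1}3^{-k}\chi_{U_k},$$
where $\chi$ denotes an indicator function. A substitution shows that $f_w\circ g=f_{w\circ g^{-T}}$ for $g\in Aut_1(C)$. So $f_w$ is invariant under $G$, and hence under $\widehat G$.

Conversely, suppose $f_w\circ g=f_w$. Uniqueness of Laplace transforms gives $w(g^{-T}s)=w(s)$ for almost every $s$. For such an $s$, the points $s$ and $g^{-T}s$ belong to the same sets $U_k$. Hence
$$g^{-T}s=\lim_j\lambda_jg_j^Ts$$
for some $\lambda_j>0$ and $g_j\in G$. Applying $\varphi_{C^*}$ gives $\lambda_j\to1$. Since orbits are closed, $g^{-T}s\in G^Ts$.

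The orbit relation is closed, so this holds for every $s\in(C^*)^\circ$. Taking $s=x^*$, we get $(gx)^*=(g'x)^*$ for some $g'\in G$. Thus $gx\in Gx$ for every $x\in C^\circ$. □

**Proof of the Theorem.** Take $w$ from Lemma 3 and let $K:=K(2\delta,f_w)$. Both roofs are $\widehat G$-invariant, so $\widehat G\oplus1\subseteq Aut_1(K)$. By Lemma 2, every automorphism of $K$ is a positive multiple of some $g\oplus c$ with $g\in Aut_1(C)$, $\delta\circ g=c\delta$ and $f_w\circ g=cf_w$. The first identity gives $c=1$. The second then gives $g\in\widehat G$.

Now suppose $C=C^*$ and $G^T=G$. Then $Aut_1(C)$ is stable under transposition, so it preserves $\delta^*$. Put
$$f:=2(\delta+\delta^*+f_w),\qquad K:=K(f,f^*).$$
This cone is self-dual by (2). Both $f$ and $f^*$ are invariant under $G$, and hence under $\widehat G$. From $f\ge2\delta$ we get $f^*\le\delta^*/2\le f/4$, so Lemma 2 applies.

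Thus every automorphism of $K$ is a positive multiple of some $g\oplus c$ with $g\in Aut_1(C)$ and $f\circ g=cf$. For $x\in C^\circ$ and every integer $j$,
$$c^jf(x)=f(g^jx)\ge2\delta(x)>0 .$$
Hence $c=1$. It follows that $f_w\circ g=f_w$, and so $g\in\widehat G$. □

**Remark.** These cones are irreducible. By (R2), the points $(x,f(x))$ of the upper roof, with $x\in C^\circ$, are extreme vectors. They form a connected set that spans $H\oplus\mathbb R$, whereas each extreme vector of a direct sum lies in one of the summands.

## 4 The spaces of Lyapunov-like transformations

**Theorem 2** *Let $C$ be a proper cone in $H$.*

*(i) $LL_0(C)$ is closed and generically reflexive.*

*(ii) Let $n\ge2$, and let $\mathfrak h$ be a linear subspace of $LL_0(C)$. There is a proper cone $K$ in $H\oplus\mathbb R$ with $LL_0(K)=\mathfrak h\oplus0$ if and only if $\mathfrak h$ is closed and generically reflexive.*

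*(iii) When such a $K$ exists, it can be chosen self-dual if and only if $\mathfrak h^T=\mathfrak h$.*

For Item (iii) we use an equivariant form of an argument of Barker and Foran [1].

**Lemma 4** *If $G$ is a subgroup of $Aut(C)$ with $G^T=G$, then $G$ preserves a self-dual proper cone.*

**Proof of the Lemma.** The interiors of $C$ and $C^*$ meet. Otherwise, separation would give $z\ne0$ with $z\in C^*$ and $-z\in C$, which is impossible.

Consider the $G$-invariant convex cones $D$ with $C\cap C^*\subseteq D\subseteq D^*$. The cone $C\cap C^*$ is one of them, and Zorn's lemma gives a maximal one, $D$. It is closed by maximality, and hence proper.

Suppose $D\ne D^*$. Then there is a point $y\in\partial D\cap(D^*)^\circ$. Since $gy\in D$, inequality (1) for $D^*$ gives constants $c_1,c_2>0$ with
$$\langle gy,y\rangle\ge c_1\|gy\|\ge c_2\|g\|\qquad(g\in G).$$
So every $x$ close enough to $y$ satisfies $\langle gx,x\rangle\ge0$ for all $g\in G$. Choose such an $x$ in $D^*\setminus D$. Then $Gx\subseteq D^*$, and $\langle gx,g'x\rangle=\langle g'^Tgx,x\rangle\ge0$ for $g,g'\in G$. The convex cone generated by $D\cup Gx$ now contradicts the maximality of $D$. □

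**Proof of the Theorem.** (i) The space $\mathfrak l:=LL_0(C)$ is the Lie algebra of the closed group $Aut_1(C)$. Let $L_1,\ldots,L_k$ be a basis of $\mathfrak l$, and let $r:=\max_x\dim\mathfrak lx$.

Suppose $Lx\in\mathfrak lx$ on a nonempty open set. The minors of order $r+1$ of $[L_1x,\ldots,L_kx,Lx]$ vanish on that set, and hence everywhere. So $Lx\in\mathfrak lx$ on the dense set where $\dim\mathfrak lx=r$. Since $\nabla\varphi_C(x)\perp\mathfrak lx$, we obtain $\langle\nabla\varphi_C(x),Lx\rangle=0$ throughout $C^\circ$.

Thus $\varphi_C$ is constant along each trajectory $e^{tL}x$ while it stays in $C^\circ$. Because $\varphi_C$ tends to infinity at the boundary, the trajectory never leaves $C^\circ$. Therefore $e^{tL}$ preserves $C$ and $\varphi_C$ for all real $t$. This means that $L\in\mathfrak l$.

(ii) Suppose $K$ exists. Then $\mathfrak h$ is the Lie algebra of the closed group $\{g:g\oplus1\in Aut_1(K)\}$. If $Lx\in\mathfrak hx$ on a nonempty open set $O$, then $(L\oplus0)p\in LL_0(K)p$ on $O\times\mathbb R$. Item (i), applied to $K$, gives $L\in\mathfrak h$.

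Conversely, let $G$ be the connected closed group with Lie algebra $\mathfrak h$. It is generated by exponentials, so it lies in $Aut_1(C)$. Theorem 1 gives a cone $K$ with $LL_0(K)=Lie(\widehat G)\oplus0$. If $L\in Lie(\widehat G)$ and $x\in C^\circ$, the curve $e^{tL}x$ lies in the submanifold $Gx$, so $Lx\in\mathfrak hx$. Generic reflexivity yields $L\in\mathfrak h$. Hence $Lie(\widehat G)=\mathfrak h$.

(iii) The condition is necessary because $LL_0(K^*)=LL_0(K)^T$. If it holds, then $G^T=G$ in the argument above. Use Lemma 4 to replace $C$ by a self-dual cone, and apply the second part of Theorem 1. □

**Remark.** The extra dimension is needed. For $m\ge2$, consider $\mathfrak h=\mathfrak{so}(m)\oplus0$ on $H=\mathbb R^m\oplus\mathbb R$. It is closed and consists of Lyapunov-like transformations on the Lorentz cone. It is also generically reflexive: if $Lx\in\mathfrak hx$ on an open set, then $L$ is skew-symmetric with zero last row. But every proper cone in $H$ invariant under $SO(m)\oplus1$ is circular, and so has the larger Lyapunov algebra $\mathfrak{so}(m,1)$. We do not have a criterion for realizability in $H$ itself.

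## 5 The Lyapunov algebras of proper and self-dual cones

We now let the ambient space vary.

**Theorem 3** *Let $G$ be a closed subgroup of $GL_m(\mathbb R)$. There is an irreducible proper cone $K$ of dimension $\frac32(m+1)(m+2)+1$ with $Aut_1(K)\cong G$. If $G^T=G$, then $K$ can be chosen self-dual.*

The group $Aut_1(K)$ is always closed, and it is stable under transposition when $K$ is self-dual. So the theorem describes all the groups that occur in these two classes.

**Proof.** Let $N:=m+1$, and let $C:=(\mathcal S^N_+)^3$, a self-dual cone. For $g\in GL_m(\mathbb R)$, put $\tilde g:=|\det g|^{-1/N}\operatorname{diag}(g,1)$ and
$$\sigma(g)(X_1,X_2,X_3):=(\tilde gX_1\tilde g^T,\ \tilde gX_2\tilde g^T,\ \tilde gX_3\tilde g^T).$$
Then $\sigma$ embeds $GL_m(\mathbb R)$ as a closed subgroup of $Aut_1(C)$, and $\sigma(g)^T=\sigma(g^T)$. By Theorem 1 and the remark after it, it is enough to show that $\widehat{\sigma(G)}=\sigma(G)$.

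Let $A\in\widehat{\sigma(G)}$, written as a $3\times3$ block transformation $(A_{ij})$. For positive $v_1,v_2,v_3$ and positive definite $X$, it sends $(v_1X,v_2X,v_3X)$ to a triple $(v_1X',v_2X',v_3X')$. Therefore
$$v_l\sum_jv_jA_{ij}=v_i\sum_jv_jA_{lj}\qquad\text{for all } i,l.$$
Comparing coefficients gives $A=\operatorname{diag}(B,B,B)$. Here $B\in Aut(\mathcal S^N_+)$, so $B(X)=QXQ^T$ for some $Q$.

At the interior point $(I,\operatorname{diag}(1,\ldots,N),I+\mathbf 1\mathbf 1^T)$, the map $A$ agrees with $\sigma(g)$ for some $g\in G$. So congruence by $\tilde g^{-1}Q$ fixes these three matrices. The first makes $\tilde g^{-1}Q$ orthogonal, the second makes it diagonal, and the third makes it $\pm I$. Thus $A=\sigma(g)$. □

**Corollary 1** *Every finite dimensional real Lie algebra is isomorphic to $LL_0(K)$ for an irreducible proper cone $K$. The cone can be chosen self-dual if and only if the Lie algebra is reductive.*

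**Proof.** By Ado's theorem, the algebra belongs to a connected Lie group with a faithful finite dimensional representation. By a theorem of Gotô [6], such a group has a faithful representation with closed image. Now apply Theorem 3.

A Lie algebra of real matrices that is stable under transposition is reductive [11]. This gives the necessity in the second statement.

Conversely, consider $\mathfrak s\oplus\mathbb R^k$ with $\mathfrak s$ semisimple. Let $\kappa$ be the Killing form of $\mathfrak s$ and $\theta$ a Cartan involution. For the inner product $-\kappa(x,\theta y)$, we have $(\operatorname{ad}x)^T=-\operatorname{ad}\theta x$ [11]. So the identity component of $Aut(\mathfrak s)$ is closed and stable under transposition, and its Lie algebra is $\operatorname{ad}\mathfrak s\cong\mathfrak s$. Apply Theorem 3 to its product with the positive diagonal $k\times k$ matrices. □

**Remarks.** The order $m^2$ in Theorem 3 is optimal. If $Aut_1(K)\cong GL_m(\mathbb R)$, stabilizers of interior points are compact by (1), and so have dimension at most $m(m-1)/2$. Interior orbits then have dimension at least $m(m+1)/2$.

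By Item (1) of the Introduction, every finite dimensional real Lie algebra also occurs for a completely positive cone.

Walsh [22] proved that, unless a cone is symmetric, all isometries of its Hilbert metric are induced by automorphisms. Our cones are not homogeneous, since the invariant hyperplane $H\times\{0\}$ meets their interior. Hence every closed linear group is the isometry group of a Hilbert geometry.

## 6 The Lyapunov algebra of a spectrahedral cone

A cone is *spectrahedral* if it is defined by finitely many homogeneous linear matrix inequalities. A *real algebraic group* is a subgroup of some $GL_m(\mathbb R)$ defined by polynomial equations. The measurable weights of Section 3 give no algebraic control, so a different construction is required.

**Theorem 4** *For every real algebraic group $G$, there is a proper spectrahedral cone $K$ with $Aut_1(K)\cong G$.*

We first encode $G$ by spaces of quadratic forms.

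**Lemma 5** *For every real algebraic group $G$, there are $N\ge2$, a nonzero $e\in\mathbb R^N$, and subspaces $\mathcal Q_1,\ldots,\mathcal Q_r$ of $\mathcal S^N$ with $N<\dim\mathcal Q_1<\cdots<\dim\mathcal Q_r$, such that*
$$G\cong\mathcal T:=\{T\in GL_N(\mathbb R):\ Te=e,\ \ T\mathcal Q_iT^T=\mathcal Q_i\text{ for all }i\}.$$

**Proof of the Lemma.** Using $g\mapsto\operatorname{diag}(g,1/\det g)$, we may assume that $G\subseteq SL_m(\mathbb R)$ with $m\ge2$, and that $G$ is a zero set of polynomials in $M:=\mathbb R^{m\times m}$.

Let $P_d$ be the space of polynomials of degree at most $d$ in $U\in M$, with $d$ large. Identify $P_d$ with $\mathbb R^N$ and its symmetric square with $\mathcal S^N$, and let $e$ be the constant $1$. Multiplication is a linear surjection $\mu:\mathcal S^N\to P_{2d}$.

Let $b_1,\ldots,b_m$ be the standard basis of $\mathbb R^m$, and let $b_{m+1}$ be its sum. Define subspaces of $P_{2d}$ as follows:

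- $J_0:=\{0\}$;
- for $1\le k\le m+1$, $J_k$ consists of the forms of degree $k$ in the entries of $Ub_k$;
- $J_{m+2}$ consists of the polynomials in $P_{2d}$ that vanish on $G$.

Put $\mathcal Q_{k+1}:=\mu^{-1}(J_k)$. For large $d$, the zero set of $J_{m+2}$ is $G$. The dimensions of the $J_k$ increase strictly, because $\dim J_k=\binom{m+k-1}{k}$ for $1\le k\le m+1$ and $J_{m+2}\supseteq(\det-1)P_{2d-m}$. Also, for large $d$,
$$\dim\mathcal Q_1\ge \tfrac12N(N+1)-2^{m^2}N>N .$$

The substitutions $p(U)\mapsto p(g^{-1}U)$ embed $G$ in $\mathcal T$. We show that they exhaust $\mathcal T$.

Let $T\in\mathcal T$. Since it preserves $\ker\mu$, there is a linear bijection $T'$ of $P_{2d}$ with $T'(pq)=T(p)T(q)$ for $p,q\in P_d$. Taking $q=1$ shows that $T'$ extends $T$. For $\ell\in P_1$ we obtain $(T\ell)^d=T(\ell^d)\in P_d$, so $T\ell\in P_1$. By multiplicativity, $T'p=p\circ\tau$ for an affine bijection $\tau$ of $M$.

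As $T'J_k=J_k$, the map $\tau$ preserves $G$ and each subspace $\{U:Ub_k=0\}$. These subspaces intersect in $\{0\}$, so $\tau$ is linear, and $\tau(U)b_k=g_kUb_k$ for some matrices $g_k$. The relation $b_{m+1}=b_1+\cdots+b_m$ forces all the $g_k$ to equal one matrix $g$. Hence $\tau(U)=gU$, and $g=\tau(I)\in G$. □

**Proof of the Theorem.** Take the data of Lemma 5. Let $n_i:=\dim\mathcal Q_i$, and choose linear surjections $\pi_i:\mathcal S^N\to\mathbb R^{n_i}$ with kernels $\mathcal Q_i^\perp$. For
$$z=(X,t,Y_1,\ldots,Y_r)\in\mathcal S^N\times\mathbb R\times\mathcal S^{n_1}\times\cdots\times\mathcal S^{n_r},$$
define
$$\Phi_0(z):=X,\qquad \Phi_i(z):=\begin{pmatrix}t&\pi_i(X)^T\\ \pi_i(X)&Y_i\end{pmatrix}\ \ (1\le i\le r),\qquad \Phi_{r+1}(z):=e^TXe-t .$$
Let $K$ be the cone on which all the $\Phi_j$ are positive semidefinite. It is pointed because the $\Phi_j$ have no common kernel. It has interior points: take $X$ positive definite, $0<t<e^TXe$, and each $Y_i$ large. Fix $A\in Aut(K)$.

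*Step 1: $A$ acts on each block by a congruence.* Each $\Phi_j$ maps onto a full space of symmetric matrices, and the block sizes are distinct. So the polynomials $p_j:=\det\Phi_j$ are irreducible and have distinct degrees.

For each $j$, there is a point of $K$ at which $\Phi_j$ has corank one and all the other blocks are positive definite. To find it, choose $X$, then $t$, then the Schur complements $Y_i-\pi_i(X)\pi_i(X)^T/t$. Near this point, $\partial K$ is the smooth hypersurface $p_j=0$.

Let $p:=\prod_j p_j$. The polynomial $p\circ A$ vanishes on $\partial K$. Coprime polynomials cannot vanish together on a hypersurface, so every $p_j$ divides $p\circ A$. Comparing degrees and using unique factorization, we get $p_j\circ A=c_jp_j$ for nonzero constants $c_j$.

The kernel of $\Phi_j$ is the space of translations that leave $p_j$ unchanged, so $A$ preserves it. Thus $\Phi_jA=A_j\Phi_j$, where $A_j$ is invertible and multiplies determinants by $c_j$. The map $A_j$ therefore permutes the connected components of the set of nonsingular symmetric matrices. Evaluating at an interior point of $K$ shows that it preserves the positive definite component. Hence
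$$\Phi_j(Az)=R_j\Phi_j(z)R_j^T$$
for some invertible $R_j$.

*Step 2: identifying the congruences.* Let $1\le i\le r$. The image $\Phi_i(\ker\Phi_0)$ consists of all block diagonal matrices $\operatorname{diag}(t,Y)$, and $A_i$ preserves it. Looking at its elements of rank one, we see that $R_i$ preserves $(\mathbb R\times0)\cup(0\times\mathbb R^{n_i})$. Since $n_i\ge2$, it follows that $R_i=\operatorname{diag}(\lambda_i,S_i)$.

Each $\lambda_i^2$ is the factor by which $A$ multiplies $t$. After dividing $A$ by this factor and adjusting the signs of the $R_i$, we may assume that all $\lambda_i=1$. Writing $Q:=R_0$, we have
$$Az=(QXQ^T,\ t,\ S_1Y_1S_1^T,\ldots,S_rY_rS_r^T),\qquad \pi_i(QXQ^T)=S_i\pi_i(X).\tag{3}$$

The last block gives $e^TQXQ^Te-t=c_{r+1}(e^TXe-t)$. So $c_{r+1}=1$ and $Q^Te=\pm e$. We fix the sign of $Q$ by requiring $Q^Te=e$. By (3), congruence by $Q$ preserves $\ker\pi_i=\mathcal Q_i^\perp$. Equivalently, $Q^T\mathcal Q_iQ=\mathcal Q_i$. Therefore $Q^T\in\mathcal T$.

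Conversely, each $Q$ with $Q^T\in\mathcal T$ determines the $S_i$ uniquely through (3), and yields an automorphism of $K$. Distinct $Q$ yield nonproportional automorphisms. Hence
$$Aut_1(K)\cong Aut(K)/\mathbb R_{>0}\cong\mathcal T^T\cong G.\qquad\square$$

**Corollary 2** *For a finite dimensional real Lie algebra $\mathfrak h$, the following are equivalent:*

*(i) $\mathfrak h\cong LL_0(K)$ for a proper spectrahedral cone $K$.*

*(ii) $\mathfrak h\cong LL_0(K)$ for a proper semialgebraic cone $K$.*

*(iii) $\mathfrak h$ is isomorphic to the Lie algebra of a real algebraic group.*

**Proof.** Clearly (i) implies (ii), and Theorem 4 shows that (iii) implies (i). Under (ii), $Aut_1(K)$ is semialgebraic by the Tarski–Seidenberg theorem. Its Zariski closure in the general linear group is a real algebraic group of the same dimension (see Section 2.8 of [4]). The two groups therefore have the same Lie algebra, which gives (iii). □

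**Remarks.** The three classes of Lie algebras are different. Every real form of $E_8$ occurs for a self-dual cone and also for a spectrahedral cone. The Heisenberg algebra occurs for a spectrahedral cone, but for no self-dual cone.

The three dimensional algebra with $[a,x]=x$, $[a,y]=\sqrt2\,y$ and $[x,y]=0$ occurs for a proper cone. Its adjoint group has a four dimensional Zariski closure, so it fails Item (iii). It therefore occurs for no semialgebraic cone, and in particular for no hyperbolicity cone or projection of a spectrahedral cone.

At the level of groups, Theorem 4 leaves one point open. We have not decided whether every finite index subgroup of a real algebraic group occurs for a spectrahedral cone.
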